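\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cW}{\mathcal W}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\dtv}{d_{\mathsf{TV}}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\title{List-Decoding Gaussians from Quantum Examples\\ in Fully Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose only an $\alpha$ fraction of a data set comes from an unknown $d$-dimensional Gaussian. Ivkov and Kothari showed how to find, in time $d^{\poly(1/\alpha)}$, a short list containing a Gaussian that overlaps the true one. Statistical query lower bounds indicate that the exponent of $d$ must grow with $1/\alpha$. We prove that it need not grow if the corrupted density $p$ is supplied as \emph{quantum examples}, that is, as copies of the state with wave function $\sqrt p$. For any nonsingular covariance, of any condition number, our algorithm runs in time $\poly(d,1/\alpha)$. It returns at most $2/\alpha$ candidates, one of which has $\poly(1/\alpha)$ error in the Mahalanobis, multiplicative spectral and relative Frobenius senses.

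More generally, from copies of an arbitrary $d$-mode bosonic state we list-decode any pure Gaussian state with fidelity at least $\alpha$ and squeezing at most $E$, in time $\poly(d,1/\alpha,\log\log E)$. This has two consequences. First, the best fidelity among such states is achieved to within $\eps$ in time $\poly(d,\log\log E)\,2^{\poly(1/\eps)}$. Second, arbitrary mixtures of $k$ Gaussians with covariance eigenvalues in $[1/E,E]$ can be learned from quantum examples, improperly and robustly in Hellinger distance, in time $f(k,\eps)\,\poly(d,\log\log E)$. From ordinary samples, statistical query algorithms for this task need $d^{\Omega(k)}$ resources. All running times assume exact real arithmetic and ideal optical operations on one copy at a time.
\end{abstract}

\section{Introduction}

Why does it cost so much more to find the covariance of a Gaussian hidden among outliers than to find its mean? Does the cost come from the outliers themselves, or from the way in which we observe the data?

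In list-decodable learning \cite{BBV08,CSV17}, an $\alpha$ fraction of the data follows an unknown distribution and the rest is arbitrary. The learner may return a short list of hypotheses. If the covariance is known to be bounded, the mean can be list-decoded in time $\poly(d,1/\alpha)$ \cite{CSV17,DKK20}. Ivkov and Kothari \cite{IK22} handled Gaussians with an arbitrary unknown covariance. Their list has size $2^{\poly(1/\alpha)}$ and contains a Gaussian whose total variation distance from the truth is bounded away from $1$, uniformly in $d$. Their algorithm needs $d^{\poly(1/\alpha)}$ samples and time.

\paragraph{The barrier.} The obstruction is a direction in which the inliers are very thin. Outliers can pad such a direction so that many moments agree with those of a standard Gaussian. These ``parallel pancakes'' force statistical query algorithms to use $d^{\alpha^{-\Omega(1)}}$ resources for list-decoding, and $d^{\Omega(k)}$ for learning mixtures of $k$ Gaussians \cite{DKS17,DKPPS21}. They also underlie hardness results based on lattice problems \cite{BRST21,GVV22}. The fully polynomial algorithm of \cite{DKLPP23} avoids the barrier by giving up on thin directions, and so it has no guarantee in total variation.

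\paragraph{This Work.} We show that the barrier disappears under coherent access to the same corrupted distribution. By the uncertainty principle, a direction that is thin in position is wide in momentum. Outliers can hide a thin direction, but they cannot hide a wide one. We turn this observation into a fully polynomial algorithm that works against every adversary.

The contamination model of \cite{IK22}, in which inliers may be deleted as well as diluted, is what makes this possible. The momentum distribution of a corrupted state need not \emph{contain} a Gaussian component, because amplitudes interfere. It does always \emph{overlap} one.

\subsection{Our Results}

\begin{definition}[Quantum Example]
A quantum example of a density $p$ on $\R^d$ is the unit vector $\sqrt p\in L^2(\R^d)$, regarded as a state of $d$ bosonic modes. The fidelity of a state $\rho$ with a unit vector $g$ is $\langle g|\rho|g\rangle$.
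\end{definition}

This is the continuous version of the model of \cite{BJ99,AT03}. Measuring the position of a quantum example gives an ordinary sample from $p$.

\begin{definition}[Parameter Distance]\label{def:dist}
For $\Sigma,\Sigma'\succ0$, let
\[
\dist\big((\mu,\Sigma),(\mu',\Sigma')\big)=\tr\big(\Sigma^{-1}\Sigma'+\Sigma'^{-1}\Sigma-2I\big)+(\mu-\mu')^\top(\Sigma^{-1}+\Sigma'^{-1})(\mu-\mu').
\]
\end{definition}

This is twice the sum of the two Kullback--Leibler divergences between the Gaussians. A bound $\dist\le R$ with $R\ge1$ gives the three parameter guarantees of \cite{IK22} with error $O(R)$ (Lemma~\ref{lem:dist}). It also gives $\dtv\le1-e^{-R}/2$.

\paragraph{Main Result.} Throughout, $\alpha,\eps,\delta\in(0,1/2]$ and $E\ge16$ are given to the algorithm, and $C$ denotes an absolute constant. Running time includes the number of copies used and refers to the model of Section~\ref{sec:model}.

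\begin{theorem}[List-Decoding from Quantum Examples]\label{thm:examples}
There is an algorithm that takes copies of a $d$-mode state $\rho$, runs in time $\poly(d,1/\alpha,\log(1/\delta))$, and outputs at most $2/\alpha$ pairs $(\hat\mu,\hat\Sigma)$. Suppose $\Sigma_*\succ0$ and $\rho$ has fidelity at least $\alpha$ with the quantum example of $\cN(\mu_*,\Sigma_*)$. Then with probability at least $1-\delta$, some pair in the list satisfies
\[
\dist\big((\hat\mu,\hat\Sigma),(\mu_*,\Sigma_*)\big)\le\alpha^{-C}.
\]
\end{theorem}

\begin{remark}
The hypothesis holds for the quantum example of $\alpha\,\cN(\mu_*,\Sigma_*)+(1-\alpha)Q$, for any density $Q$. Here the list size is optimal up to the factor $2$. It holds with $\alpha^2$ in place of $\alpha$ for any density within total variation distance $1-\alpha$ of the Gaussian. This is the distributional form of strong contamination. The adversary may also alter phases or make the state mixed. No bound on $\mu_*$ or on the condition number of $\Sigma_*$ is needed.
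\end{remark}

\paragraph{List-decoding all pure Gaussian states.} The quantum example of a Gaussian is a special \emph{pure Gaussian state}. A general one has as its wave function the exponential of a complex quadratic polynomial. It is described by a mean $\mu\in\R^{2d}$ and a $2d\times2d$ covariance matrix $V$, to which we apply Definition~\ref{def:dist}. We call $\|V\|$ its \emph{squeezing}.

\begin{theorem}[List-Decoding Gaussian States]\label{thm:states}
There is an algorithm that takes copies of an arbitrary $d$-mode state $\rho$, runs in time $\poly(d,1/\alpha,\log\log E,\log(1/\delta))$, and outputs at most $2/\alpha$ pure Gaussian states. Let $g$ be any fixed pure Gaussian state with squeezing at most $E$ and $\langle g|\rho|g\rangle\ge\alpha$. With probability at least $1-\delta$, the list contains a state $\hat g$ with $\dist(\hat g,g)\le\alpha^{-C}$. In particular, $|\langle\hat g|g\rangle|^2\ge\exp(-\alpha^{-C})$.
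\end{theorem}

\paragraph{Application to agnostic tomography.} A list with dimension-free error is a good enough starting point for optimizing the fidelity to any additive accuracy.

\begin{theorem}[Closest Gaussian State]\label{thm:closest}
There is an algorithm that takes copies of an arbitrary $d$-mode state $\rho$ and runs in time $\poly(d,\log\log E,\log(1/\delta))\cdot2^{\poly(1/\eps)}$. With probability at least $1-\delta$ it outputs a pure Gaussian state $\hat g$ such that $\langle\hat g|\rho|\hat g\rangle\ge\langle g|\rho|g\rangle-\eps$ for every pure Gaussian state $g$ with squeezing at most $E$.
\end{theorem}

\paragraph{Application to arbitrary Gaussian mixtures.} Our last theorem assumes no separation between components and no lower bound on their weights.

\begin{theorem}[Learning Mixtures]\label{thm:mixtures}
Let $k\ge2$. There is an algorithm that takes quantum examples of an arbitrary density $p$ on $\R^d$, runs in time $\poly(d,\log\log E)\cdot\exp((k^k/\eps)^{O(1)})$, and outputs a density $\hat p$ that can be evaluated and sampled within the same time bound. Let $m$ be any fixed mixture of $k$ Gaussians whose covariances have eigenvalues in $[1/E,E]$. With probability at least $0.99$,
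\[
\dtv(\hat p,p)\le3\,\|\sqrt p-\sqrt m\|_2+\eps .
\]
\end{theorem}

\paragraph{Scope.} These theorems do not speed up learning from ordinary samples, and they do not conflict with the lower bounds above. The error in Theorem~\ref{thm:examples} has the same form as in \cite{IK22}, and we do not claim that it is optimal. Singular covariances and bit complexity, which \cite{IK22} do treat, are outside our model. The hypothesis in Theorem~\ref{thm:mixtures} is the squared modulus of a sum of Gaussian wave functions, so that learner is improper.

\subsection{Comparison with Related Work}

\paragraph{Robust statistics.} Section~\ref{sec:frobenius} is a short version, for strong contamination, of the main result of \cite{DKLPP23}. It uses the multi-filter method of \cite{DKS18,DKK20}, and we claim no novelty for it. The new step is Section~\ref{sec:restriction}. Algorithms that learn arbitrary mixtures from ordinary samples \cite{MV10,BDJ22} have an exponent of $d$ that grows with $k$. The recent work \cite{PSD26} uses \cite{IK22} as a coarse estimator for mixtures, at a cost of $d^{\poly(1/w)}$ for minimum weight $w$.

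\paragraph{Quantum examples.} Coherent access is known to help with DNF formulas \cite{BJ99}, learning with errors \cite{GKZ19} and planted clique \cite{HDK26}. As in \cite{BJ99,GKZ19}, we rely on the Fourier transform. To our knowledge, Theorem~\ref{thm:examples} is the first such result for Gaussian estimation with unknown covariance and a majority of adversarial outliers.

\paragraph{Learning Gaussian states.} Tomography of exactly Gaussian states is studied in \cite{BMEM25,CFG26}. We borrow from \cite{BMEM25} the idea of adapting the measurement so that each round takes a square root of the squeezing. Robust statistics was applied to agnostic tomography of product states in \cite{ADKL25}.

The closest quantum work is by Arulandu, Chen, Chen, Li and Ma \cite{ACCLM26}, who study the problem in Theorem~\ref{thm:closest} and give algorithms for it. We claim no priority for that problem, or for the outline of a coarse estimate followed by local refinement. Our claim concerns the running times: the exponent of $d$ is independent of both the fidelity and the accuracy, and Theorem~\ref{thm:states} is also polynomial in $1/\alpha$. We know of no earlier bounds of this form, although we have not made a statement-by-statement comparison with \cite{ACCLM26}. Our refinement step is related to the dimension reduction for product states in \cite{BBK25} and to convex programming algorithms for mean-field approximation \cite{JKR19}.

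\section{Technical Overview}

Let the inliers be $\cN(0,\Sigma)$. In suitable units, the momentum of the corresponding quantum example is distributed as $\cN(0,\Sigma^{-1})$. Measurement cannot decrease fidelity. So a corrupted state gives us two strongly contaminated samples, one for $\Sigma$ and one for $\Sigma^{-1}$.

\paragraph{One inlier tests all other points.} Let $u\sim\cN(0,\Sigma^{-1})$. For any point $y$, the product $\langle u,y\rangle$ is a centered Gaussian with variance $y^\top\Sigma^{-1}y$. Thus one uncorrupted momentum, which we guess with probability $\poly(\alpha)$, measures the true Mahalanobis length of every position sample. The test needs anti-concentration in only one direction per sample point. It therefore needs no certificate that holds in all directions at once, which is the costly part of \cite{IK22}. On its own, however, the test loses factors of $\poly(d)$.

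\subsection{Removing the Dimension: Theorems~\ref{thm:frobenius} and~\ref{thm:restriction}}

A spectral filter finds an upper estimate of the covariance that is accurate outside $\poly(1/\alpha)$ unknown directions. We run it on positions and momenta jointly. The true joint covariance saturates the uncertainty principle. So the estimate can be far from saturating it only in a subspace of dimension $\poly(1/\alpha)$, and a singular value decomposition finds that subspace. We run the one-inlier test inside it, where the test loses only $\poly(1/\alpha)$.

\subsection{General Gaussian States: Theorem~\ref{thm:states}}

For a general state, positions and momenta are correlated and must be measured together. This adds noise whose covariance $W$ we may choose. If $W$ is within a factor $\kappa$ of the target covariance, the same algorithm produces a new $W$ within a factor $\poly(1/\alpha)\sqrt\kappa$. Each such round multiplies the list size by $\poly(1/\alpha)$. We shrink the list again by showing that states with few photons relative to two distant Gaussians are nearly orthogonal.

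\subsection{The Applications: Theorems~\ref{thm:closest} and~\ref{thm:mixtures}}

In the frame of a good candidate, the target has $\poly(1/\eps)$ photons and has the form $e^q/\|e^q\|$ for a quadratic polynomial $q$. A trace bound shows that the overlap of $\rho$ with $e^q$ depends essentially on a $\poly(1/\eps)$-dimensional projection of $q$. Also, $\log\|e^q\|$ is convex. We enumerate the projection and solve a convex program for the rest.

For mixtures, we prove that $\sqrt m$ is a superposition of pure Gaussian states with total weight $k^{O(k)}$. Greedy approximation then applies. The terms of this superposition are complex, which is why we need Theorem~\ref{thm:states} even though $\sqrt m$ is real.

\section{Preliminaries}

We write $\|\cdot\|$ for Euclidean, Hilbert space and operator norms. The constants $c,C>0$ are absolute and may change from line to line. Since $\alpha\le1/2$, constant factors can be absorbed into powers of $1/\alpha$.

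\subsection{Computational Model}\label{sec:model}

Classical computation uses exact real arithmetic, with elementary functions, Gaussian sampling and symmetric eigendecomposition available. A Gaussian unitary with specified real parameters costs $\poly(d)$. So does measuring all modes of a copy by position, momentum, heterodyne detection or photon counting. Theorem~\ref{thm:mixtures} also uses the projective test ``vacuum or not'', keeping the state afterwards. A subroutine that reaches an undefined step, such as inverting a singular matrix, produces no candidate.

\subsection{Gaussian States}

Let $r=(x_1,\dots,x_d,p_1,\dots,p_d)$, where $p_j=-2i\,\partial/\partial x_j$. Then $x_j=a_j+a_j^\dagger$, and the vacuum has covariance $I$. Put
\[
\Omega=\begin{pmatrix}0&I\\-I&0\end{pmatrix},\qquad \check\Sigma=\Omega^\top\Sigma^{-1}\Omega\quad(\Sigma\succ0).
\]
The map $\Sigma\mapsto\check\Sigma$ is an order-reversing involution. We call $V\succ0$ \emph{pure} if $\check V=V$. Equivalently, $V=e^L$ for a symmetric $L$ with $\Omega^\top L\Omega=-L$. Let $\kappa(V,W)$ be the least $\kappa$ with $\kappa^{-1}W\preceq V\preceq\kappa W$. For pure $V$ we have $\kappa(V,I)=\|V\|$.

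\begin{fact}[Standard, see \cite{Ser17}]\label{fact:gauss}
Pure Gaussian states, up to phase, correspond to pairs $(\mu,V)$ with $V$ pure. They have the following properties.
\begin{enumerate}
\item The wave function $\exp(-\frac12x^\top(A_1+iA_2)x+v^\top x)$, with $A_1\succ0$ and $A_2$ real symmetric and $v$ complex, has position covariance $(2A_1)^{-1}$ and momentum covariance $2A_1+2A_2A_1^{-1}A_2$. The quantum example of $\cN(\mu,\Sigma)$ has mean $(\mu,0)$ and covariance $\Sigma\oplus\Sigma^{-1}$.
\item Gaussian unitaries act by affine symplectic maps, and so preserve $\dist$. Any pair of pure Gaussian states can be brought to the form $(0,I)$ and $(\mu',V')$, where $V'=\mathrm{diag}(\lambda_1^{-1},\dots,\lambda_d^{-1},\lambda_1,\dots,\lambda_d)$ and $\lambda_1\ge\dots\ge\lambda_d\ge1$.
\item For pure $W$, a Gaussian unitary followed by heterodyne detection implements the \emph{$W$-measurement}. On the state $(\mu,V)$ its outcome has law $\cN(\mu,V+W)$.
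\item The photon number relative to $g=(\mu,V)$ is $N_g=\frac14[(r-\mu)^\top V^{-1}(r-\mu)-2d]$. It is measured by mapping $g$ to the vacuum and counting photons. Its kernel is spanned by $g$, and $\langle g'|N_g|g'\rangle\le\dist(g,g')$.
\item $|\langle g|g'\rangle|^2=\det(\frac{V+V'}2)^{-1/2}\exp(-\frac12(\mu-\mu')^\top(V+V')^{-1}(\mu-\mu'))\ge e^{-\dist(g,g')}$.
\end{enumerate}
\end{fact}

In the Bargmann representation, states are entire functions on $\mathbb C^d$ with $\|f\|^2=\pi^{-d}\int|f(z)|^2e^{-\|z\|^2}dz$. The operator $a_j^\dagger$ is multiplication by $z_j$, and photon number is degree. Let $M_q$ denote multiplication by $q$. Homogeneous $q,f$ of degrees $j,l$ satisfy $\|qf\|^2\le\binom{j+l}{j}\|q\|^2\|f\|^2$. Hence, if $q$ is homogeneous of degree $1$ or $2$ and $f$ has at most $T$ photons,
\begin{equation}\label{eq:mult}
\|M_qf\|,\ \|M_q^*f\|\le(T+2)\|q\|\|f\|.
\end{equation}

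\subsection{Distances and Samples}

\begin{lemma}\label{lem:dist}
Let $R\ge1$.
\begin{enumerate}
\item If $\dist((\mu,\Sigma),(0,I))\le R$, then $\kappa(\Sigma,I)\le3R$, $\|\Sigma-I\|_F^2\le3R^2$ and $\|\mu\|^2\le R$.
\item If $\Sigma,\Sigma'\succeq\kappa^{-1}I$, then $\dist((\mu,\Sigma),(\mu',\Sigma'))\le\kappa^2\|\Sigma-\Sigma'\|_F^2+2\kappa\|\mu-\mu'\|^2$.
\item Two pairs within distance $R$ of a third are within distance $132R^4$ of each other.
\end{enumerate}
\end{lemma}
\begin{proof}
In (1), the trace term is $\sum_i(\lambda_i-1)^2/\lambda_i$, summed over the eigenvalues of $\Sigma$. In (2), it is $\tr(\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma'))$. For (3), use affine invariance to make the third pair $(0,I)$, and combine (1) and (2).
\end{proof}

The \emph{overlap} of two distributions is $1-\dtv$. If $P$ has overlap at least $\beta$ with a Gaussian, we couple i.i.d.\ samples $y_i\sim P$ with i.i.d.\ Gaussian samples $x_i$ so that $\Pr[y_i=x_i]\ge\beta$. The indices with $y_i=x_i$ are the \emph{inliers}. The coupling shows that if the Gaussian is $\cN(\mu,\Sigma)$, then the law of $(y_1-y_2)/\sqrt2$ has overlap at least $\beta^2$ with $\cN(0,\Sigma)$.

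\begin{lemma}[From Fidelity to Overlap]\label{lem:overlap}
If $\langle g|\rho|g\rangle\ge\alpha$, then the outcome distributions $P,Q$ of any measurement on $\rho$ and on $g$ have overlap at least $\alpha/2$.
\end{lemma}
\begin{proof}
Monotonicity of fidelity and Cauchy--Schwarz give
\[
\alpha\le\Big(\int\sqrt{PQ}\Big)^2\le\int\min(P,Q)\int\max(P,Q)\le2\int\min(P,Q).\qedhere
\]
\end{proof}

\begin{lemma}[Good Samples]\label{lem:good}
Let $0<\gamma\le1/2$. Let $x_1,\dots,x_n$ be i.i.d.\ copies of a nondegenerate Gaussian vector $x\in\R^m$, with $n\ge Cm^4/\gamma^2$. There is an absolute constant $c_0\in(0,1]$ such that with probability at least $0.99$:
\begin{enumerate}
\item[(G1)] $\frac1n\sum_iq(x_i)^2\le2\,\E q(x)^2$ for all polynomials $q$ of degree at most $2$;
\item[(G2)] $\frac1n\sum_{i\in J}\ell(x_i)^2\ge c_0\gamma^3\,\E\ell(x)^2$ for all affine $\ell$ and all $J\subseteq[n]$ with $|J|\ge\gamma n/2$.
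\end{enumerate}
\end{lemma}
\begin{proof}
There are $O(m^2)$ orthonormal Hermite polynomials of degree at most $2$, each with bounded fourth moment. Their empirical Gram matrix $G$ therefore satisfies $\E\|G-I\|_F^2=O(m^4/n)$. Markov's inequality gives (G1).

A one-dimensional Gaussian $\ell(x)$, with any mean, satisfies $\Pr[\ell(x)^2<t^2\E\ell(x)^2]\le Ct$. Slabs have VC dimension $O(m)$. So, for all $\ell$ simultaneously, at most $\gamma n/4$ indices have $\ell(x_i)^2<c\gamma^2\E\ell(x)^2$. At least $\gamma n/4$ indices of $J$ remain, which gives (G2).
\end{proof}

\section{One-Sided Frobenius Recovery}\label{sec:frobenius}

This section and the next use only ordinary samples. Here we find an upper estimate of the covariance that is too large in only a few directions.

\begin{theorem}\label{thm:frobenius}
Let $P$ have overlap at least $\beta\le1/2$ with $\cN(\mu,\Sigma)$ on $\R^m$, where $\Sigma\succ0$. Put $\Delta=C\beta^{-7}$. Using $\poly(m,1/\beta)$ time and samples from $P$, one can output with probability at least $\beta/10$ a pair $(\bar y,H)$ such that
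\[
\Sigma+(\mu-\bar y)(\mu-\bar y)^\top\preceq\Delta H,\qquad\|H^{-1/2}\Sigma H^{-1/2}-I\|_F\le\Delta .
\]
\end{theorem}

Set $\gamma=\beta/2$, $\Delta_0=1/(c_0\gamma^3)$, $\sigma=4\Delta_0$, $w=200\sigma/\gamma^2$ and $\Theta=500w^2/\gamma^2$.

\begin{algorithm}[Randomized Multi-Filter]
Draw $n=\lceil Cm^4/\gamma^2\rceil$ samples $y_i$ and set $S=[n]$. While $|S|\ge\gamma n/2$, repeat the following.
\begin{enumerate}
\item Let $\bar y,H$ be the mean and covariance of $\{y_i\}_{i\in S}$. For symmetric $A$, put
\[
q_A(y)=(y-\bar y)^\top H^{-1/2}AH^{-1/2}(y-\bar y).
\]
By an eigenvector computation, find $A$ with $\|A\|_F=1$ that maximizes the variance of $q_i=q_A(y_i)$ over $i\in S$. If this variance is at most $\Theta$, output $(\bar y,H)$ and stop.
\item Let $a$ and $b$ be the $\lceil\gamma n/8\rceil$-th smallest and largest of the values $q_i$, $i\in S$.
\item \textbf{Split.} If $b-a>w$, cut $S$ according to $q_i$ at a uniformly random threshold in $(a,b)$. Keep one of the two sides, chosen with probability proportional to its size.
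\item \textbf{Filter.} If $b-a\le w$, delete one index $i\in S$, chosen with probability proportional to $(q_i-a)^2$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:frobenius}]
There are at most $n$ iterations. With probability at least $0.98$, there are at least $\gamma n$ inliers and (G1) and (G2) hold. Fix such a sample. Call $S$ \emph{good} if it contains at least $\gamma n/2$ inliers, and let $J$ be the set of inliers in $S$.

\emph{Good sets give correct outputs.} Apply (G2) to $\ell(x)=v^\top(x-\bar y)$ for every $v$. This gives $\Sigma+(\mu-\bar y)(\mu-\bar y)^\top\preceq\Delta_0H$. Write $\tilde\Sigma=H^{-1/2}\Sigma H^{-1/2}$ and $u=H^{-1/2}(\mu-\bar y)$. Then $\|\tilde\Sigma\|\le\Delta_0$ and $\|u\|^2\le\Delta_0$. For $\|A\|_F=1$, the Gaussian mean of $q_A$ is $\bar q=\langle A,\tilde\Sigma+uu^\top\rangle$. Its Gaussian variance is
\[
2\|\tilde\Sigma^{1/2}A\tilde\Sigma^{1/2}\|_F^2+4\|\tilde\Sigma^{1/2}Au\|^2\le6\Delta_0^2 .
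\]
By (G1),
\begin{equation}\label{eq:inlier}
\sum_{i\in J}(q_A(y_i)-\bar q)^2\le\sigma^2n .
\end{equation}
Suppose the algorithm stops at $S$. The average of $q_A$ over $J$ is within $\sigma\sqrt{2/\gamma}$ of $\bar q$. It is also within $\sqrt{2\Theta/\gamma}$ of the average over $S$, which equals $\tr A$. Since this holds for all $A$,
\[
\|\tilde\Sigma-I\|_F\le\Delta_0+(\sigma+\sqrt\Theta)\sqrt{2/\gamma}\le\Delta .
\]

\emph{A guided run stays good.} Consider the process that, at each split, keeps the side of the threshold on which $\bar q$ lies. Stop it if $S$ ceases to be good.

A split loses an inlier only if the threshold falls between $q_i$ and $\bar q$. By \eqref{eq:inlier}, the expected loss is at most $\sigma n/w=\gamma^2n/200$. Each split removes at least $\gamma n/8$ indices, so there are at most $8/\gamma$ splits.

At a filter step, at least $\gamma n/4$ inliers have $q_i\in[a,b]$. By \eqref{eq:inlier}, one of them has $|q_i-\bar q|\le2\sigma/\sqrt\gamma\le w$. Hence $|a-\bar q|\le2w$, and $\sum_{i\in J}(q_i-a)^2\le10w^2n$. On the other hand, $\sum_{i\in S}(q_i-a)^2\ge\Theta\gamma n/2$. So the deleted index is an inlier with probability at most $\gamma/25$.

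In total, the expected number of lost inliers is at most $2\gamma n/25$. By Markov's inequality, the guided run ends at a good set with probability at least $21/25$.

\emph{The algorithm follows the guide.} Fix a successful guided run. The probability that the algorithm chooses the same side at every split is the product of the ratios $|S_{\rm new}|/|S_{\rm old}|$ over the splits. This is at least $|S_{\rm final}|/n\ge\gamma/2$. The overall success probability is at least $0.98\cdot\frac{21}{25}\cdot\frac\beta4\ge\frac\beta{10}$.
\end{proof}

\section{Symplectic Restriction}\label{sec:restriction}We now obtain a two-sided spectral estimate for any covariance that comes close to saturating the uncertainty principle. For pure $\Sigma$ we may take $s=1$ below. The conclusion is then a multiplicative spectral approximation in fully polynomial time.

\begin{theorem}\label{thm:restriction}
Let $P$ have overlap at least $\beta\le1/2$ with $\cN(0,\Sigma)$ on $\R^{2d}$. Suppose $0\prec\Sigma\preceq s^2\check\Sigma$ for a known $s>0$. Using $\poly(d,1/\beta)$ time and samples from $P$, one can output with probability at least $\beta^2/20$ a matrix $B$ such that
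\[
\Sigma\preceq B\preceq\beta^{-C}s^2\,\check\Sigma .
\]
\end{theorem}

Let $\gamma$ and $\Delta$ be as in Section~\ref{sec:frobenius}. Set $n=\lceil C\Delta^8/\gamma^2\rceil$, $f=9s\Delta^2$ and $\tau=f\sqrt{8n/\beta}$. Note that $n$ does not depend on $d$.

\begin{algorithm}[Symplectic Restriction]\mbox{}
\begin{enumerate}
\item \textbf{Whiten.} Obtain $H$ from Theorem~\ref{thm:frobenius}, and put $K=H^{1/2}\Omega H^{1/2}$.
\item \textbf{Locate.} Let $\Pi$ project onto the eigenvectors of $K^\top K$ with eigenvalue above $4s^2$. Put $K_1=K\Pi$ and $K_2=K(I-\Pi)$.
\item \textbf{Test.} Draw fresh samples $y_0,\dots,y_n$, and put $z_i=H^{-1/2}y_i$. Keep the indices $i\ge1$ with $|z_0^\top K_1z_i|\le\tau$.
\item \textbf{Output} $B=H^{1/2}\tilde BH^{1/2}$, where
\[
\tilde B=2B_1+2\Delta(I-\Pi),\qquad B_1=\frac1{c_0\gamma^3n}\sum_{i\text{ kept}}\Pi z_iz_i^\top\Pi .
\]
\end{enumerate}
\end{algorithm}

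Condition on the success of Step 1, and write $\tilde\Sigma=H^{-1/2}\Sigma H^{-1/2}$. For any $\tilde A\succeq0$ and $A=H^{1/2}\tilde AH^{1/2}$,
\begin{equation}\label{eq:dual}
A\preceq\lambda\check\Sigma\iff\Omega A\Omega^\top\preceq\lambda\Sigma^{-1}\iff\|\tilde\Sigma^{1/2}K\tilde AK^\top\tilde\Sigma^{1/2}\|\le\lambda .
\end{equation}
So the hypothesis says that $\|\tilde\Sigma^{1/2}K\tilde\Sigma^{1/2}\|\le s$. We first show that Step 2 finds a small subspace.

\begin{lemma}\label{lem:rank}
We have $\mathrm{rank}\,\Pi\le8\Delta^2$ and $\|\tilde\Sigma^{1/2}K_1\tilde\Sigma^{1/2}\|_F\le f$.
\end{lemma}
\begin{proof}
Since $\|\tilde\Sigma-I\|_F\le\Delta$, at most $4\Delta^2$ eigenvalues of $\tilde\Sigma$ are below $1/2$. Let $\Pi_0$ project onto the other eigenvectors. Then $\|\Pi_0K\Pi_0\|\le2s$, and $K-\Pi_0K\Pi_0$ has rank at most $8\Delta^2$. Hence at most $8\Delta^2$ singular values of $K$ exceed $2s$.

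Next, $\|K_2\|\le2s$ and $\|\tilde\Sigma\|\le\Delta$, so $\|\tilde\Sigma^{1/2}K_1\tilde\Sigma^{1/2}\|\le s+2s\Delta\le3s\Delta$. Multiplying by the square root of the rank gives the Frobenius bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:restriction}]
Couple the $z_i$ with i.i.d.\ $x_i\sim\cN(0,\tilde\Sigma)$. Define the seminorm $\|z\|_*=\|\tilde\Sigma^{1/2}K_1z\|$, and put $\tau'=8n\tau/\beta$. We exclude two bad events.

The first is that $|x_0^\top K_1x_i|>\tau$ for some $i\ge1$. By Lemma~\ref{lem:rank}, $\E(x_0^\top K_1x_i)^2\le f^2$. So this event has probability at most $nf^2/\tau^2=\beta/8$.

The second is that some $i\ge1$ has $\|z_i\|_*>\tau'$ and $|x_0^\top K_1z_i|\le\tau$. Given $z_i$, the variable $x_0^\top K_1z_i$ has law $\cN(0,\|z_i\|_*^2)$. So this event has probability at most $n\tau/\tau'=\beta/8$.

With probability at least $0.98$, there are at least $\gamma n$ inliers among $1,\dots,n$, and the vectors $\Pi x_i$ satisfy (G2) in the range of $\Pi$. This uses the rank bound. Independently, $z_0=x_0$ with probability at least $\beta$. So with probability at least $0.98\beta-\beta/4\ge\beta/2$, all of this holds and neither bad event occurs. In that case every inlier is kept, and every kept index has $\|z_i\|_*\le\tau'$.

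By (G2), $B_1\succeq\Pi\tilde\Sigma\Pi$. Therefore
\[
\tilde\Sigma\preceq2\Pi\tilde\Sigma\Pi+2(I-\Pi)\tilde\Sigma(I-\Pi)\preceq\tilde B ,
\]
which is the lower bound. For the upper bound, $K\tilde BK^\top=2K_1B_1K_1^\top+2\Delta K_2K_2^\top$. Hence
\[
\|\tilde\Sigma^{1/2}K\tilde BK^\top\tilde\Sigma^{1/2}\|\le\frac{2\tau'^2}{c_0\gamma^3}+8\Delta^2s^2\le\beta^{-C}s^2 .
\]
Now apply \eqref{eq:dual}. Including Step 1, the success probability is at least $\beta^2/20$.
\end{proof}

\section{Pruning via Photon Counting}

We next reduce any list to at most $2/\alpha$ candidates, with a polynomial loss in accuracy. The loss depends neither on $d$ nor on the length of the list.

\begin{theorem}\label{thm:prune}
There is an absolute constant $c_1$ for which the following holds. Given $R\ge1$, a list $\mathcal L$ of pure Gaussian states and copies of $\rho$, one can output a sublist of size at most $2/\alpha$ in time $\poly(d,|\mathcal L|,1/\alpha,\log(1/\delta))$. Suppose that a pure Gaussian state $g$ has $\langle g|\rho|g\rangle\ge\alpha$ and is within distance $R$ of a member of $\mathcal L$. Then with probability at least $1-\delta$, it is within distance $(R/\alpha)^{c_1}$ of a member of the sublist.
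\end{theorem}

Let $\Pi_g$ be the spectral projector of $N_g$ onto $[0,T]$, where $T\ge1$.

\begin{lemma}[Distant Frames Are Nearly Orthogonal]\label{lem:orth}
If $0<\eta\le1$ and $\dist(g,g')\ge CT^6\eta^{-14}$, then $\|\Pi_g\Pi_{g'}\|\le\eta$.
\end{lemma}
\begin{proof}
Put the pair in the form of Fact~\ref{fact:gauss}(2), and let $\kappa=\lambda_1$. Take unit vectors $\phi$ and $\phi'$ in the ranges of $\Pi_g$ and $\Pi_{g'}$.

\emph{Case 1: $\kappa\ge1024(T+1)^2\eta^{-6}$.} Each mode contributes a nonnegative term to the photon number. Hence
\[
\|p_1\phi\|^2\le4T+2,\qquad\kappa\|(x_1-\mu_1')\phi'\|^2\le4T+2 .
\]
The density $h$ of $x_1$ in the state $\phi$ satisfies $\sup h\le\frac12\int|h'|\le\|\phi\|\|\partial_1\phi\|\le\sqrt{T+1}$. Split the inner product according to whether $|x_1-\mu_1'|\le w$. This gives
\[
|\langle\phi|\phi'\rangle|\le\big(2w\sqrt{T+1}\big)^{1/2}+\frac{2\sqrt{T+1}}{w\sqrt\kappa}.
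\]
For $w=\eta^2/(8\sqrt{T+1})$, both terms are at most $\eta/2$.

\emph{Case 2: $\kappa<1024(T+1)^2\eta^{-6}$.} Expand $N_{g'}=D+F$, where
\begin{align*}
D&=\tfrac14\sum_j(\lambda_j+\lambda_j^{-1}-2)+\tfrac14\mu'^\top V'^{-1}\mu',\\
F&=\sum_j\frac{\lambda_j+\lambda_j^{-1}}2a_j^\dagger a_j+\sum_j\frac{\lambda_j-\lambda_j^{-1}}4(a_j^2+a_j^{\dagger2})-\tfrac12\mu'^\top V'^{-1}r .
\end{align*}
We have $\sum_j(\lambda_j-\lambda_j^{-1})^2\le16\kappa D$ and $\|V'^{-1}\mu'\|^2\le4\kappa D$. So \eqref{eq:mult} gives
\[
\|F\phi\|\le\kappa T+5(T+2)\sqrt{\kappa D}.
\]
Also $\dist(g,g')\le8\kappa D$. By the hypothesis, $D\ge C'\kappa T^2/\eta^2$, where $C'$ is as large as we like. On the range of $\Pi_{g'}$ we have $D-N_{g'}\succeq D-T$. Therefore
\[
(D-T)\|\Pi_{g'}\phi\|\le\|\Pi_{g'}(D-N_{g'})\phi\|\le\|F\phi\|,
\]
and so $\|\Pi_{g'}\phi\|\le\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prune}]
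Set $T=100R/\alpha$ and $\eta=\alpha/10$, and let $R_1=CT^6\eta^{-14}$ be the threshold in Lemma~\ref{lem:orth}. For each $g'\in\mathcal L$, estimate $\tr(\rho\Pi_{g'})$ to within $0.1\alpha$ by photon counting. Discard $g'$ if the estimate is below $0.7\alpha$. Output a maximal set of survivors with pairwise distances above $R_1$, truncated to $2/\alpha$ members if necessary. With probability at least $1-\delta$ all the estimates are accurate, and we assume this.

Suppose the maximal set has $M=\lfloor2/\alpha\rfloor+1$ members $g_1,\dots,g_M$. The norm of $\sum_i\Pi_{g_i}$ equals the norm of the block matrix $(\Pi_{g_i}\Pi_{g_j})_{ij}$. By Lemma~\ref{lem:orth}, this is at most $1+(M-1)\eta\le1.2$. But $\sum_i\tr(\rho\Pi_{g_i})\ge0.6\alpha M>1.2$, a contradiction. So no truncation occurs.

Now let $\dist(g,g')\le R$. Markov's inequality gives $\|(I-\Pi_{g'})g\|^2\le R/T=\alpha/100$. Thus
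\[
\tr(\rho\Pi_{g'})^{1/2}\ge\|\rho^{1/2}\Pi_{g'}g\|\ge0.9\sqrt\alpha ,
\]
and $g'$ survives. By maximality it is within distance $R_1$ of an output. Lemma~\ref{lem:dist}(3) completes the proof.
\end{proof}

\section{List-Decodable Mean and Covariance Estimation}

We combine the subroutines to prove Theorems~\ref{thm:examples} and~\ref{thm:states}. Fix a pure Gaussian state $g=(\mu,V)$ with $\langle g|\rho|g\rangle\ge\alpha$.

\subsection{Spectral Accuracy}

The geometric mean of positive definite matrices is $A\#B=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}$. It is symmetric and monotone in its arguments, and it commutes with inversion and with congruences \cite[Chapter 4]{Bha07}.

\begin{lemma}\label{lem:purify}
For $B\succ0$, the matrix $W=B\#\check B$ is pure. If $V\preceq B\preceq\Lambda V$, then $\kappa(V,W)\le\sqrt\Lambda$.
\end{lemma}
\begin{proof}
We have $\check W=\check B\#B=W$. Since $\check V=V$, the hypothesis gives $\Lambda^{-1}V\preceq\check B\preceq V$. Monotonicity then gives $\Lambda^{-1/2}V\preceq W\preceq\Lambda^{1/2}V$.
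\end{proof}

\begin{lemma}[Contraction]\label{lem:contract}
There is an absolute constant $c_2$ for which the following holds. Given a pure $W$ and a bound $\kappa\ge\kappa(V,W)$, one can find in time $\poly(d,1/\alpha)$, with probability at least $\alpha^{c_2}$, a pure $W'$ with $\kappa(V,W')\le\alpha^{-c_2}\sqrt\kappa$.
\end{lemma}
\begin{proof}
Let $\Sigma=V+W$. By Lemma~\ref{lem:overlap}, scaled differences of $W$-measurement outcomes have overlap at least $\alpha^2/4$ with $\cN(0,\Sigma)$. Since $V$ and $W$ are pure, $\check\Sigma=(V^{-1}+W^{-1})^{-1}\preceq V$. For $\lambda\in[1/\kappa,\kappa]$ we have $(1+\lambda)(1+1/\lambda)\le4\kappa$. Simultaneous diagonalization therefore gives
\begin{equation}\label{eq:parallel}
V^{-1}+W^{-1}\preceq4\kappa(V+W)^{-1}.
\end{equation}
That is, $\Sigma\preceq4\kappa\check\Sigma$. Theorem~\ref{thm:restriction} now gives a matrix $B$ with $V\preceq B\preceq\alpha^{-C}\kappa V$. Apply Lemma~\ref{lem:purify}.
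\end{proof}

After $j$ successive contractions, with probability at least $\alpha^{c_2j}$, the bound $\kappa$ is replaced by
\begin{equation}\label{eq:iterate}
\alpha^{-2c_2}\kappa^{2^{-j}} .
\end{equation}

\subsection{From Spectral Accuracy to Parameter Distance}

\begin{lemma}\label{lem:finish}
Given a pure $W$ and a bound $\kappa\ge\kappa(V,W)$, one can find in time $\poly(d,1/\alpha)$, with probability at least $\alpha^2/80$, a pure Gaussian state $\hat g$ with $\dist(\hat g,g)\le(\kappa/\alpha)^C$.
\end{lemma}
\begin{proof}
Change symplectic coordinates so that $W=I$. Then $\Sigma=V+I$ satisfies $I\preceq\Sigma\preceq2\kappa I$. Apply Theorem~\ref{thm:frobenius} to $W$-measurement outcomes, with $\beta=\alpha/2$, and suppose that it succeeds.

\emph{Covariance.} The matrices $\Sigma^{1/2}H^{-1}\Sigma^{1/2}$ and $H^{-1/2}\Sigma H^{-1/2}$ have the same eigenvalues. As $\Sigma\succeq I$, it follows that $\|H^{-1}-\Sigma^{-1}\|_F\le\Delta$. Let $\varphi(t)=\log(1/t-1)$ on $[\frac1{1+\kappa},\frac\kappa{1+\kappa}]$, extended continuously by constants. This function is $4\kappa$-Lipschitz, and $\varphi(\Sigma^{-1})=\log V$. Put
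\[
L_0=\varphi(H^{-1}),\qquad L=\tfrac12(L_0-\Omega^\top L_0\Omega),\qquad\hat V=e^L .
\]
Then $\hat V$ is pure and $\|L\|\le\log\kappa$. A scalar Lipschitz function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm, as one sees by expanding in the two eigenbases. The map $L_0\mapsto L$ is an orthogonal projection that fixes $\log V$. Hence $\|L-\log V\|_F\le4\kappa\Delta$, and $\|\hat V-V\|_F\le4\kappa^2\Delta$.

\emph{Mean.} Let $\Pi$ project onto the eigenvectors of $H$ with eigenvalue above $4\kappa$. On the range of $\Pi$, the quadratic form of $H^{-1/2}\Sigma H^{-1/2}$ is at most $1/2$. So $\mathrm{rank}\,\Pi\le4\Delta^2$. Theorem~\ref{thm:frobenius} also gives $\|(I-\Pi)(\bar y-\mu)\|^2\le4\kappa\Delta$.

Draw a fresh outcome $y$. By Markov's inequality and the overlap bound, $\|\Pi(y-\mu)\|^2\le32\kappa\Delta^2/\alpha$ with probability at least $\alpha/2-\alpha/4$. Put $\hat\mu=(I-\Pi)\bar y+\Pi y$. Lemma~\ref{lem:dist}(2) bounds the distance from $(\hat\mu,\hat V)$ to $g$.
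\end{proof}

\subsection{Proofs of the Main Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:examples}]
Here $V=\Sigma_*\oplus\Sigma_*^{-1}$. Measure position on one copy and momentum on another, and concatenate the outcomes. The result has overlap at least $\alpha^2/4$ with $\cN((\mu_*,0),V)$. Scaled differences have overlap at least $\alpha^4/16$ with $\cN(0,V)$.

Apply Theorem~\ref{thm:restriction} with $s=1$, then Lemma~\ref{lem:purify}, then Lemma~\ref{lem:finish}. With probability $\alpha^{O(1)}$, this gives a state within distance $\alpha^{-O(1)}$ of $g$. Repeat $\alpha^{-O(1)}\log(2/\delta)$ times, and prune the resulting list by Theorem~\ref{thm:prune}. Output the position mean and position covariance of each remaining state. Taking marginals does not increase Kullback--Leibler divergence, so it does not increase $\dist$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:states}]
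\emph{Phase 1: reaching accuracy $\poly(d/\alpha)$.} We maintain a number $\kappa$ and a list of at most $2/\alpha$ pure matrices, one of which satisfies $\kappa(V,W)\le\kappa$. Initially $\kappa=E$ and the list is $\{I\}$. Fix a constant $j$ with $2^j\ge2c_1$.

A \emph{trial} starts from a list member and applies $j$ contractions, obtaining $W'$. It then draws one outcome $y$ of the $W'$-measurement and proposes the state $(y,W')$. Suppose the trial starts from the correct member and the contractions succeed. Then $\kappa(V,W')\le\kappa'$, where $\kappa'$ is given by \eqref{eq:iterate}. With probability at least $\alpha/4$,
\[
(y-\mu)^\top(V+W')^{-1}(y-\mu)\le8d/\alpha .
\]
By \eqref{eq:parallel}, the proposal is then within distance $2d\kappa'+32d\kappa'/\alpha\le R:=40d\kappa'/\alpha$ of $g$. So such a trial succeeds with probability $\alpha^{O(1)}$.

An \emph{epoch} runs $\alpha^{-O(1)}\log(1/\delta')$ trials from each list member and prunes all the proposals by Theorem~\ref{thm:prune}. Except with probability $2\delta'$, it restores the invariant with $\kappa$ replaced by
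\[
3(R/\alpha)^{c_1}\le(d/\alpha)^{c_3}\sqrt\kappa ,
\]
for an absolute constant $c_3\ge1$. After $\lceil\log_2\log_2E\rceil$ epochs, the bound is at most $\kappa_0=2(d/\alpha)^{2c_3}$. Choose $\delta'$ so that this phase fails with probability at most $\delta/2$.

\emph{Phase 2: removing the dimension.} Let $u=\log\kappa_0/\log(1/\alpha)\ge1$, and let $j'=\lceil\log_2u\rceil\le u$. From the correct member, apply $j'$ contractions without pruning. By \eqref{eq:iterate}, the bound becomes at most $\alpha^{-2c_2-1}$. The success probability is at least
\[
\alpha^{c_2j'}\ge\alpha^{c_2u}=\kappa_0^{-c_2}=1/\poly(d/\alpha).
\]
Lemma~\ref{lem:finish} then gives, with probability at least $\alpha^2/80$, a state within distance $\alpha^{-O(1)}$ of $g$. Repeat this $\poly(d/\alpha)\log(4/\delta)$ times from every list member, and prune once more.
\end{proof}

\section{Applications}

\subsection{Finding the Closest Gaussian State}

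We work in the Bargmann representation. Let $\mathcal P$ be the space of polynomials $q=b^\top z+\frac12z^\top Zz$ with $Z$ complex symmetric. The norm is $\|q\|^2=\|b\|^2+\frac12\|Z\|_F^2$. Up to phase, the pure Gaussian states are exactly the vectors $g_q=e^q/\|e^q\|$ with $\|Z\|<1$. For $R\ge1$, define the convex set
\[
\cK_R=\{q\in\mathcal P:\ \|q\|\le R,\ \|Z\|\le1-1/R\}.
\]
The function $\Psi(q)=\log\|e^q\|$ is the logarithm of an explicit Gaussian integral. It is convex by H\"older's inequality.

\begin{lemma}\label{lem:photons}
If $g_q$ has mean photon number at most $D$, then $q\in\cK_{3(D+1)}$. If $q\in\cK_R$, then $g_q$ has mean photon number at most $3R^4$.
\end{lemma}
\begin{proof}
A unitary change of the variables $z$ makes $Z$ diagonal, with entries $\zeta_j\in[0,1)$. Let $v_j=\langle g_q|a_j|g_q\rangle$. The mean photon number is $\sum_j(|v_j|^2+\zeta_j^2/(1-\zeta_j^2))$. The identity $a_je^q=(b_j+\zeta_ja_j^\dagger)e^q$ gives $b_j=v_j-\zeta_j\bar v_j$. So $(1-\zeta_j)|v_j|\le|b_j|\le2|v_j|$, and both claims follow.
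\end{proof}

For $T\ge1$, let $\rho_T$ be the compression of $\rho$ to the states with at most $T$ photons. Define a positive semidefinite Hermitian form on $\mathcal P$ by
\[
\mathsf F(h)=\tr(\rho_TM_hM_h^*).
\]
Summing $M_hM_h^*$ over an orthonormal basis of $\mathcal P$ gives $N+N(N-1)/2$, where $N$ is the photon number. Hence $\tr\,\mathsf F\le T^2$. The next lemma shows that moving in a direction where $\mathsf F$ is small costs little, provided that $\Psi$ does not grow.

\begin{lemma}\label{lem:move}
If $q_0,q_1\in\cK_R$ and $\Psi(q_0)\le\Psi(q_1)+\log(1+\eps)$, then
\[
\|\rho_T^{1/2}g_{q_0}\|\ge\|\rho_T^{1/2}g_{q_1}\|-\eps-\mathsf F(q_1-q_0)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $h=q_1-q_0$ and $q_t=q_0+th$. By convexity, $\|e^{q_t}\|\le(1+\eps)\|e^{q_1}\|$ for $t\in[0,1]$. The finite-rank operator $\rho_T^{1/2}M_h$ has Hilbert--Schmidt norm $\mathsf F(h)^{1/2}$. Therefore
\[
\|\rho_T^{1/2}(e^{q_1}-e^{q_0})\|\le\int_0^1\|\rho_T^{1/2}M_he^{q_t}\|\,dt\le\mathsf F(h)^{1/2}(1+\eps)\|e^{q_1}\|.
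\]
It follows that
\[
\|\rho_T^{1/2}g_{q_0}\|\ge\frac{\|\rho_T^{1/2}e^{q_0}\|}{(1+\eps)\|e^{q_1}\|}\ge\frac{\|\rho_T^{1/2}g_{q_1}\|}{1+\eps}-\mathsf F(h)^{1/2}.
\]
Finally, $\|\rho_T^{1/2}g_{q_1}\|\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closest}]
It suffices to achieve error $O(\eps)$. Among the states with squeezing at most $E$, fix $g$ whose fidelity is within $\eps$ of the supremum. If this fidelity is below $\eps$, any output will do. Otherwise, Theorem~\ref{thm:states} with $\alpha=\eps$ gives a list containing a state within distance $D=\eps^{-O(1)}$ of $g$.

For each list member, apply a Gaussian unitary that makes it the vacuum, and run the two steps below. Set
\[
R=6(D+1),\qquad T=3R^4/\eps^2,\qquad\theta=\eps^2/(100R^2),\qquad\eta=\eps/(4T).
\]
For the correct member, Lemma~\ref{lem:photons} shows that $g=g_{q_1}$ with $q_1\in\cK_{R/2}$. By the same lemma and Markov's inequality,
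\begin{equation}\label{eq:trunc}
\big|\,\|\rho_T^{1/2}g_q\|-\|\rho^{1/2}g_q\|\,\big|\le\eps\qquad\text{for all }q\in\cK_R .
\end{equation}

\emph{Step 1: find the relevant subspace.} Let $\mathsf F'$ be the block-diagonal part of $\mathsf F$ with respect to degrees $1$ and $2$. Then $\mathsf F\preceq2\mathsf F'$ and $\tr\,\mathsf F'\le T^2$.

Let $\ell=u^\top z$ for a unit vector $u$. A passive Gaussian unitary followed by photon counting measures both $N$ and the number $n_u$ of photons in mode $u$. We have
\[
\mathsf F(\ell)=\E[n_u\mathbf 1_{N\le T}],\qquad\mathsf F(\ell^2)=\E[n_u(n_u-1)\mathbf 1_{N\le T}].
\]
These are homogeneous polynomials in $(u,\bar u)$ whose coefficients are fixed multiples of the entries of $\mathsf F'$. Each entry is obtained by interpolation from $O(1)$ fixed vectors $u$ supported on at most four coordinates. So in time $\poly(d,1/\eps,\log(1/\delta))$ we can estimate $\mathsf F'$ to within $\theta$ in operator norm.

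Let $\cW$ be the span of the eigenvectors of the estimate with eigenvalue above $2\theta$, and let $P_\cW$ project onto it. Then $\dim\cW\le T^2/\theta$, and $\mathsf F(h)\le6\theta\|h\|^2$ for all $h\perp\cW$.

\emph{Step 2: enumerate and optimize.} Take an $\eta$-net of the ball of radius $R$ in $\cW$, of size $2^{\poly(1/\eps)}$. For each net point $w$, minimize $\Psi$, up to additive error $\log(1+\eps)$, over the convex set
\[
\{q\in\cK_R:\ \|P_\cW q-w\|\le2\eta\}.
\]
For the net point nearest to $P_\cW q_1$, this set contains the ball of radius $\min(\eta,1/(2R))$ around $q_1$. Also, $0\le\Psi\le\poly(R)$ on $\cK_R$, by Fact~\ref{fact:gauss}(5) and Lemma~\ref{lem:photons}. So the ellipsoid method finds a solution $q_0$ in time $\poly(d,1/\eps)$. We impose the same time limit at the other net points.

Split $q_1-q_0$ into its components in $\cW$ and $\cW^\perp$. This gives
\[
\mathsf F(q_1-q_0)^{1/2}\le3\eta T+2R\sqrt{6\theta}\le2\eps .
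\]
By Lemma~\ref{lem:move} and \eqref{eq:trunc}, $\|\rho^{1/2}g_{q_0}\|\ge\|\rho^{1/2}g\|-5\eps$. So the fidelity of $g_{q_0}$ is at least that of $g$ minus $10\eps$.

Finally, estimate the fidelity of every candidate to within $\eps$, by mapping it to the vacuum and counting photons. Output the best one.
\end{proof}

\subsection{Learning Arbitrary Mixtures}

We first show that the square root of a Gaussian mixture is a superposition of Gaussian states whose total weight depends only on $k$. We state this in the form in which we use it.

\begin{lemma}[Square Roots of Mixtures]\label{lem:extent}
Let $m$ be as in Theorem~\ref{thm:mixtures}. Put $\xi=(Ck)^k$ and $E'=(Ek/\eps)^C$. For every $v\in L^2(\R^d)$,
\[
|\langle v|\sqrt m\rangle|\le\xi\,\sup_g|\langle v|g\rangle|+\eps\|v\|,
\]
where $g$ ranges over the pure Gaussian states with squeezing at most $E'$.
\end{lemma}
\begin{proof}
Write $m=\sum_jy_j$, where $y_j(x)>0$ is the $j$-th Gaussian density times its weight. We use the identity $\sqrt y=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-ty})t^{-3/2}dt$. By inclusion--exclusion,
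\begin{equation}\label{eq:ie}
\sqrt m=\frac1{2\sqrt\pi}\sum_{\emptyset\ne S\subseteq[k]}(-1)^{|S|+1}\int_0^\infty\prod_{j\in S}(1-e^{-ty_j})\,t^{-3/2}\,dt .
\end{equation}
Fix $S$ and an index $j_0\in S$. Put $\sigma=1/(2|S|)$ and $h(u)=e^{-\sigma u}(1-\exp(-e^u))$. The function $h$ is integrable, and its Fourier transform is
\[
\hat h(\omega)=\int h(u)e^{-i\omega u}du=\frac{\Gamma(1-\sigma-i\omega)}{\sigma+i\omega}.
\]
Stirling's formula gives $|\hat h(\omega)|\le Cke^{-|\omega|}$.

After the substitution $t=e^u$, the integral in \eqref{eq:ie} becomes
\[
\prod_{j\in S}y_j^\sigma\cdot\int\prod_{j\in S}h(u+\log y_j)\,du .
\]
Apply Fourier inversion to each factor with $j\ne j_0$, and then integrate over $u$. All the integrals converge absolutely. Writing $\omega_{j_0}=-\sum_{j\ne j_0}\omega_j$, we obtain
\begin{equation}\label{eq:chirp}
\int_{\R^{|S|-1}}\prod_{j\in S}\hat h(\omega_j)\prod_{j\in S}y_j^{\sigma+i\omega_j}\,\frac{d\omega}{(2\pi)^{|S|-1}} .
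\end{equation}

The function $\prod_jy_j^{\sigma+i\omega_j}$ has $L^2$ norm at most $1$, by H\"older's inequality. It is a multiple of a pure Gaussian state. In the notation of Fact~\ref{fact:gauss}(1), this state has $A_1=\sigma\sum_{j\in S}\Sigma_j^{-1}$ and $A_2=\sum_{j\in S}\omega_j\Sigma_j^{-1}$.

Summed over all $S$, the absolute weight of the coefficients in \eqref{eq:chirp} is at most $(Ck)^k$. Let $\omega_0=C(k\log k+\log(1/\eps))$. The part where $|\omega_j|>\omega_0$ for some $j\ne j_0$ has total weight at most $\eps$. On the remaining part, $E^{-1}I\preceq2A_1\preceq EI$ and $\|A_2\|\le2k\omega_0E$. So the squeezing there is at most $C(k\omega_0)^2E^3\le E'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixtures}]
We run the orthogonal greedy algorithm of approximation theory \cite{BCDD08}, with Theorem~\ref{thm:closest} as its search step. Let $\psi=\sqrt p$, $\mathrm{opt}=\|\psi-\sqrt m\|$, $\gamma=\eps^2/\xi$ and $t_0=\lceil\gamma^{-2}\rceil$.

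We build pure Gaussian states $g_1,g_2,\dots$, at most $t_0$ of them. We accept a new state only if its $L^2$ distance from the span of the earlier ones is at least $\gamma$. This can be checked classically, because the Gram matrix consists of Gaussian integrals. After $t$ steps the Gram matrix has determinant at least $\gamma^{2t}$ and norm at most $t$. So its least eigenvalue is always at least $\lambda=(\gamma^2/t_0)^{t_0}$. Let $\Pi_t$ project onto the span, and let $v_t=(I-\Pi_t)\psi$.

\emph{Preparing the residual.} Let $P_s=|g_s\rangle\langle g_s|$. Test a copy against $g_1,\dots,g_t$ in turn, and keep it if every test is negative. This applies the operator $A=(I-P_t)\cdots(I-P_1)$, which preserves the span and fixes its orthogonal complement pointwise.

For $f$ in the span, let $f_0=f$ and $f_s=(I-P_s)f_{s-1}$. Put $L=\|f\|^2-\|Af\|^2=\sum_s\|P_sf_{s-1}\|^2$. Then
\[
\|P_sf\|\le\sum_{s'\le s}\|P_{s'}f_{s'-1}\|\le\sqrt{tL},\qquad\text{so}\qquad\lambda\|f\|^2\le\sum_s\|P_sf\|^2\le t^2L .
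\]
Thus $\|Af\|^2\le(1-\lambda/t^2)\|f\|^2$. After $J=2^{\poly(\xi/\eps)}$ sweeps we have $\|A^J\psi-v_t\|\le\gamma/10$. If $\|v_t\|\ge2\eps$, a copy survives all the sweeps with probability at least $\eps^2$. The surviving unit vector is then within $\eps/(10\xi)$ of $v_t/\|v_t\|$.

\emph{The greedy step.} Run Theorem~\ref{thm:closest} on surviving copies, with squeezing bound $E'$ and accuracy $0.4(\eps/\xi)^2$. Let $g_{t+1}$ be its output. Allot enough input copies to supply it when the survival probability is $\eps^2$. Stop if these copies run out, if $g_{t+1}$ is not accepted, or once $t_0$ states have been accepted. Choose the failure probabilities so that they sum to at most $0.005$.

Suppose $\|v_t\|\ge\mathrm{opt}+2\eps$. By Lemma~\ref{lem:extent},
\[
\|v_t\|^2=\langle v_t|\psi\rangle\le\xi\sup_g|\langle v_t|g\rangle|+(\mathrm{opt}+\eps)\|v_t\| .
\]
So $\sup_g|\langle v_t|g\rangle|\ge(\eps/\xi)\|v_t\|$. Allowing for the preparation error twice and the optimization error once,
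\[
|\langle v_t|g_{t+1}\rangle|\ge\big(\sqrt{0.9^2-0.4}-0.1\big)\frac\eps\xi\|v_t\|\ge\gamma .
\]
Since $v_t$ is orthogonal to the span and $\|v_t\|\le1$, the state $g_{t+1}$ is accepted. Moreover, $\|v_{t+1}\|^2\le\|v_t\|^2-\gamma^2$. The residual norm never increases, and $t_0$ such steps would reduce it to zero. Hence the final residual has norm less than $\mathrm{opt}+2\eps$.

\emph{Choosing a density.} If $\mathrm{opt}+2\eps\ge1$, any output will do. Otherwise let $f=\Pi_t\psi/\|\Pi_t\psi\|$. The trace distance between $f$ and $\psi$ is $\|v_t\|$, so $\dtv(|f|^2,p)\le\mathrm{opt}+2\eps$. An $\eps$-net of the unit sphere of the span gives $2^{\poly(\xi/\eps)}$ densities. One of them is within $\mathrm{opt}+3\eps$ of $p$.

Each of these densities is explicit, and is bounded pointwise by $\lambda^{-1}\sum_s|g_s|^2$. So it can be sampled by rejection, with $t/\lambda$ trials in expectation. We finish with the minimum distance estimator \cite[Chapter 6]{DL01}. Given $M$ densities that can be evaluated and sampled, and $O(\eps^{-2}\log(2M))$ samples from $p$, it selects with probability $0.995$ a density whose total variation error is at most three times the best, plus $\eps$. Position measurements supply the samples. The error is at most $3\,\mathrm{opt}+10\eps$, and the total time is $\poly(d,\log\log E)\,2^{\poly(\xi/\eps)}$. Rescaling $\eps$ completes the proof.
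\end{proof}

\end{document}
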